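# Beyond O(1/t): one-bit average consensus of controllable linear multi-agent systems with nonsmooth compression functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Wang, Zhao and Zhang studied controllable single-input linear agents that receive one noisy threshold bit of a fixed function $g$ of each neighbor's state. With a linear $g$, they proved mean square consensus at the rate $O(1/t)$. This paper obtains faster rates in the same model and also steers the agents to the average trajectory $(A+BK)^t\bar x(0)$, where $K$ is a prescribed local gain. If $A+BK$ has spectral radius one, as it does for their gain, then for every $\alpha\in(0,1]$ an $\alpha$-Hölder $g$ gives mean square error $O(t^{-1/\alpha})$, and a bounded discontinuous $g$ gives an exponential rate. The network is a strongly connected digraph, or is jointly strongly connected under irreducible Markovian switching. The agents know their number, their indices and a lower bound on the noise density near the thresholds, and they share a clock and a codebook. No bound on the initial states is needed. Under Gaussian noise, these orders of the averaging error are optimal over all controllers and all $g$ of the same regularity. The rates follow from one criterion, valid for every modulus of continuity, whose sufficient and necessary forms differ only in one constant.

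**Index Terms.** Average consensus, one-bit data rate, communication noise, modulus of continuity, Markovian switching topologies.

## I. Introduction

### A. Background and motivation

In some multi-agent systems (MASs), an agent sees a neighbor only through a comparator. A scalar function $g$ of the neighbor's state is disturbed by noise and compared with a fixed threshold. The function $g$ has no memory and does not depend on time.

An, Wang, Zhao and Zhang [1] posed the problem of designing both $g$ and the controller for controllable linear agents. Their solution combines a linear $g$, a local stabilizing feedback and a recursive estimator. Their main result [1, Theorems 2 and 4] is
$$E\|x_i(t)-\bar x(t)\|^2=O(1/t).$$
It assumes undirected topologies, a known Gaussian noise law and a known bound on the initial states, and it does not identify the consensus value.

Three questions remain. Is the rate $1/t$ forced by the one-bit link? Can the agents agree on their exact average? When is the stabilizing feedback needed? We show that the answers depend on the modulus of continuity of $g$.

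### B. Related literature

Consensus from noisy binary observations was treated by a two-time-scale method in [2] and by recursive projection in [3]. A protocol based on comparing bits is described in [4]. The closest work is [1], and we know of no published rate faster than $O(1/t)$ for its model. For additive noise, decreasing gains usually produce a random limit [5], [7], while the damped protocols of [6] recover the exact average. A recent survey is [8].

If encoders may have memory, each link is an ordinary digital channel. Fast averaging over such channels and its limits are studied in [9], [10], and the transmission of a real number in [11]. Our exponential rate is consistent with that theory. The difficulty here is that a static $g$ lets an agent send information only by moving, and moving spoils consensus.

Several ingredients come from other areas. Signalling through a plant is known as implicit communication [12]–[14]. Nonsmooth signals are known to allow faster parameter estimation [15]. Instability is known to require a positive signal-to-noise ratio [16]. Our compression function is a variant of the Bolzano-type constructions in [17]. We also use Shannon's random coding [18], and our converse is a packing argument in the manner of Fano and Rissanen [19].

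### C. Main contribution

Let $A_K=A+BK$ have spectral radius $\rho\ge1$, and let $\omega$ be the modulus of continuity allowed for $g$.

- **A criterion for attainable errors.** A nonincreasing root mean square error $r(t)\in(0,1]$ is eventually attainable if
$$\|A_K^t\|\exp\Big(-\gamma\sum_{s<t}\omega(r(s))^2\Big)=O(r(t))$$
for a small explicit $\gamma$ (Theorem 2). Under Gaussian noise, the same condition with a larger explicit constant is necessary (Theorem 3). Neither constant depends on $\omega$, $r$ or $K$.

- **Faster rates.** For $\rho=1$, which covers the gain of [1], the mean square error is $O(t^{-1/\alpha})$ with an $\alpha$-Hölder $g$. It is stretched exponential with a suitable continuous $g$, and exponential with a bounded discontinuous $g$. Under Gaussian noise, each order is optimal for average consensus (Corollary 1).

- **The role of the stabilizing feedback.** If $A$ has spectral radius one, then $K=0$ is allowed, even with Jordan blocks. If $\rho>1$ and the noise is Gaussian, no uniformly continuous $g$ permits average consensus.

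- **Less knowledge of the links and states.** The topology may be directed and strongly connected, or jointly so under irreducible Markovian switching (Theorem 4). The noise laws and thresholds enter the design only through one lower bound, and the initial states are arbitrary.

These gains require a new algorithm. Unlike the algorithm of [1], it uses the number of agents, their indices, a common codebook and growing memory. As in [1], the agents have a common clock and no process noise.

Section II states the problem and Section III gives the algorithm. Section IV treats a fixed topology and Section V treats switching topologies. Section VI contains two examples, and Section VII concludes. The lemmas are proved in the appendices.

## II. Preliminaries and problem formulation

### A. Basic concept

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$.

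Hoeffding's inequality [20] states that independent variables $X_t$ with values in intervals of lengths $l_t$ satisfy
$$\mathbb P\Big\{\sum(X_t-EX_t)\le-y\Big\}\le\exp\Big(-2y^2\Big/\sum l_t^2\Big),\qquad y\ge0 .$$

For the relative entropy $D(\cdot\|\cdot)$ we use the chain rule, convexity and the data processing inequality [21]. The last of these gives, for every event $\mathcal A$,
$$D(P\|Q)\ge P(\mathcal A)\ln\frac1{Q(\mathcal A)}-\ln2. \tag{1}$$

**Definition 1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(1)=1$ and $\omega(s)/s$ is nonincreasing. We set $\omega(0)=0$. A Borel function $g:\mathbb R^n\to\mathbb R$ is *$(L,\omega)$-regular* if $|g(x)-g(x')|\le L\,\omega(\|x-x'\|)$ for all $x,x'$.

Every modulus is subadditive and satisfies
$$\omega(bs)\le\max\{1,b\}\,\omega(s),\qquad b,s\ge0. \tag{2}$$
The modulus $\omega(s)=s^\alpha$ describes Hölder functions, including linear ones when $\alpha=1$. The modulus $\omega\equiv1$ describes bounded Borel functions. Every uniformly continuous function on $\mathbb R^n$ has a concave modulus of continuity, so it is regular for some $\omega$ with $\omega(0+)=0$.

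### B. Graph theory

The topology $G$ is a digraph without self-loops on $\{1,\dots,N\}$, where $N\ge2$. A link $(i,j)$ means that $i$ observes $j$. Let $N_i$ be the set of agents observed by $i$, and let $d_{\min}=\min_i|N_i|$.

### C. Problem formulation

As in [1], the agents and their observations are
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathbb R, \tag{3}$$
$$s_{ij}(t)=\mathbb 1\{g(x_j(t))+d_{ij}(t)\le c_{ij}\},\qquad j\in N_i. \tag{4}$$

**Assumption 1.** The pair $(A,B)$ is controllable.

Following [1], we use Brunovsky coordinates: $B=e_n$ and $e_l^TA=e_{l+1}^T$ for $l<n$. A change of coordinates alters norms only by constant factors.

**Assumption 2.** The noises $d_{ij}(t)$ are independent over links and times, with distribution functions $F_{ij}$. For a known $f>0$,
$$F_{ij}(c_{ij}-u)-F_{ij}(c_{ij}-v)\ge f\,(v-u),\qquad -1\le u\le v\le1 .$$

Gaussian noise satisfies this inequality for any thresholds and a suitable $f$. Necessarily $f\le1/2$.

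**Assumption 3.** The digraph $G$ is strongly connected.

A controller is *admissible* if the states have finite second moments and $u_i(t)$ is a Borel function of $x_i(0)$, the bits received by $i$ up to time $t$, and a random seed. The seed is independent of the noises, and its law does not depend on the initial state $x(0)\in\mathbb R^{nN}$.

Fix a row vector $K$ such that $A_K=A+BK$ has spectral radius $\rho\ge1$. Put
$$\bar x(t)=\frac1N\sum_ix_i(t),\qquad x^*(t)=A_K^t\bar x(0),$$
$$V(t)=\max_iE\|x_i(t)-\bar x(t)\|^2,\qquad J(t)=\max_iE\|x_i(t)-x^*(t)\|^2 .$$
By Minkowski's inequality, $V(t)\le4J(t)$.

**Definition 2.** The MAS achieves *average consensus* if $J(t)\to0$ for every initial state.

**Remark 1.** The error bounded in [1] is $V(t)$. By itself, $V(t)$ can be made zero by driving every agent to the origin without communication. A faster rate is therefore meaningful only with a requirement on the common trajectory. Here that trajectory is $x^*(t)$, which the mean follows under noiseless symmetric coupling. The case $\rho<1$ is excluded because $u_i=Kx_i$ solves it. For the gain $K_1$ of [1], the matrix $A+BK_1$ has the simple eigenvalue $1$ and all other eigenvalues inside the unit circle [1, Remark 9]. Thus $\rho=1$ in that case.

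A *profile* is a nonincreasing sequence $r(t)\in(0,1]$, $t\ge0$. Given $\omega$ and $r$, define
$$I(t)=\sum_{s=0}^{t-1}\omega(r(s))^2 .$$
For $\gamma>0$, consider the condition
$$\|A_K^t\|\,e^{-\gamma I(t)}=O(r(t)). \tag{$C_\gamma$}$$
This condition implies $I(t)\to\infty$. Indeed, $\|A_K^t\|\ge1$, so a bounded $I$ would keep $r$ away from zero, and then $I$ would diverge.

*Problem:* Determine the profiles for which a $(1,\omega)$-regular $g$ and an admissible controller give $J(t)\le r(t)^2$ for all large $t$.

## III. Algorithm design

Each agent computes a reference trajectory from its estimate of $\bar x(0)$ and rounds it up or down to a fine grid. We construct $g$ so that the two roundings give outputs as different as $\omega$ permits, up to a constant factor. The rounding directions then carry a codeword, from which the neighbors obtain better estimates of $\bar x(0)$.

Fix $\omega$, $r$ and $\gamma$ satisfying $(C_\gamma)$.

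**Compression function.** Let $h_l$ be the largest integer power of $3$ not exceeding $\omega(3^{-l})$. By (2),
$$h_0=1,\qquad h_{l+1}\in\{h_l,h_l/3\},\qquad \omega(3^{-l})/3<h_l\le\omega(3^{-l}). \tag{5}$$
A *cell of order $l$* is an interval $[q3^{-l},(q+1)3^{-l}]$ with $q\in\mathbb Z$.

Start from $\varphi_0(z)=\operatorname{dist}(z,2\mathbb Z)$. Suppose that $\varphi_l$ is affine on every cell of order $l$, with end values differing by $h_l$.

- If $h_{l+1}=h_l/3$, set $\varphi_{l+1}=\varphi_l$.
- If $h_{l+1}=h_l$, trisect each cell. If its end values are $u,v$, let $\varphi_{l+1}$ interpolate the values $u,v,u,v$ linearly at the four division points.

In both cases the same property holds at order $l+1$. Define $\varphi=\limsup_l\varphi_l$ and
$$g(x)=\tfrac16\,\varphi(e_n^Tx). \tag{6}$$
For $\omega(s)=s$, the function $\varphi$ is the triangular wave $\varphi_0$.

**Schedule.** Put $\tilde r(t)=r(t+n-1)$ and $w(t)=\omega(\tilde r(t))$. Let $\Delta(t)$ be the largest integer power of $3$ not exceeding $\tilde r(t)/(3\sqrt n)$. For $k\ge0$, *round $k$* consists of the $N$ consecutive *passes*
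$$\Big\{t:\ 2^k\Big(1+\frac lN\Big)\le\gamma I(t)<2^k\Big(1+\frac{l+1}N\Big)\Big\},\qquad l=0,\dots,N-1 .$$

**Tables and codebook.** Let $P_k=\exp(2^k)$ and
$$\mathcal Q_k=P_k^{-5}\mathbb Z^n\cap[-P_k,P_k]^n .$$
A *table* of round $k$ is an element of $\mathcal W_k=(\mathcal Q_k\cup\{\text{empty}\})^N$. Since $P_k^2>4$,
$$|\mathcal W_k|\le(4P_k^6)^{nN}\le P_k^{8nN}. \tag{7}$$
A *codebook* assigns a sign $\sigma_W(t)\in\{-1,1\}$ to every $W\in\mathcal W_k$ and every $t$ in round $k$, for all $k$. It is drawn once, by independent fair coin tosses, and is then fixed and common to all agents.

---

**Algorithm 1**

**Initiation.** Set $\xi_i=0$. Use $u_i(t)=Kx_i(t)$ as long as $t+1$ precedes round $0$.

**Step 1: Communication protocol.** Use (4) with the function (6).

**Step 2: Consensus controller.**

*Step 2.1: Estimation.* At the start of round $k$, agent $i$ forms a table $W_i$. Its $i$th entry is a point of $\mathcal Q_k$ nearest to $x_i(0)$, and its other entries are empty.

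At the end of each pass $\mathcal T$, agent $i$ computes for every $j\in N_i$
$$\hat W_{ij}=\mathop{\arg\min}_{W\in\mathcal W_k}\ \sum_{t\in\mathcal T}w(t)\,\sigma_W(t)\,s_{ij}(t). \tag{8}$$
It fills each empty entry of $W_i$ from a table $\hat W_{ij}$ in which that entry is nonempty, if there is one. All ties are broken by a fixed order.

At the end of the round, $\xi_i$ becomes the mean of the $N$ entries of $W_i$, with empty entries counted as zero.

*Step 2.2: Controller.* Let $y_i(t)=e_n^TA_K^t\xi_i$. Take the cell of length $\Delta(t)$ with left end $\Delta(t)\lfloor y_i(t)/\Delta(t)\rfloor$. Let $z_i(t)$ be its end with the larger value of $\varphi$ if $\sigma_{W_i}(t)=1$, and its other end otherwise. Apply
$$u_i(t-1)=z_i(t)-e_n^TAx_i(t-1). \tag{9}$$

---

The values $\xi_i$ and $W_i$ used at time $t$ depend only on $x_i(0)$ and on bits received before $t$. Hence (9) is causal. It gives
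$$e_n^Tx_i(t)=z_i(t),\qquad |z_i(t)-y_i(t)|\le\frac{\tilde r(t)}{3\sqrt n}. \tag{10}$$
For a fixed codebook the controller is deterministic. Each $x_i(t)$ then takes finitely many values, so the controller is admissible.

## IV. Main results

Throughout, let
$$\gamma_0=\frac{10^{-8}f^2}{n^2N^2},\qquad \lambda=\frac{f^2}{8\cdot324^2\,n}.$$
These constants have not been optimized. They satisfy
$$\gamma_0\le\frac1{8nN},\qquad\lambda\le1,\qquad\frac{\lambda}{2N\gamma_0}\ge30nN. \tag{11}$$

### A. Properties of the compression function and the estimates

**Lemma 1.** The function (6) is $(1,\omega)$-regular and takes values in $[0,1/6]$. The values of $\varphi/6$ at the two ends of any cell of length $\Delta(t)$ differ by at least $w(t)/(162\sqrt n)$.

*Proof.* See Appendix I-A.

**Lemma 2.** If $\gamma\le\gamma_0$, every pass $\mathcal T$ of round $k$ satisfies $\sum_{t\in\mathcal T}w(t)^2\ge2^k/(2N\gamma)$.

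*Proof.* See Appendix I-B.

**Lemma 3.** Let Assumption 2 hold. Fix a link $(i,j)$, a table $W\in\mathcal W_k$ and a set $\mathcal T$ of instants in round $k$. Let $g_t(\pm1)\in[-1,1]$ be nonrandom numbers with
$$g_t(1)-g_t(-1)\ge\frac{w(t)}{162\sqrt n}.$$
Suppose that $s_{ij}(t)=\mathbb 1\{g_t(\sigma_W(t))+d_{ij}(t)\le c_{ij}\}$ for $t\in\mathcal T$. Then the probability, over the codebook and the noises, that (8) does not return $W$ is at most
$$P_k^{8nN}\exp\Big(-\lambda\sum_{t\in\mathcal T}w(t)^2\Big).$$

*Proof.* See Appendix I-C.

The decoder does not need the sender's reference trajectory. An error in one round therefore does not impair the later rounds.

Say that a round *fails* if, in one of its passes, some $\hat W_{ij}$ differs from the table used by $j$ in that pass.

**Theorem 1.** Let Assumptions 2 and 3 and $(C_\gamma)$ hold, with $\gamma\le\gamma_0$. For almost every codebook there is $Z<\infty$ such that, for every initial state and every $k$,
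$$\mathbb P\{\text{round }k\text{ fails}\}\le ZP_k^{-11}. \tag{12}$$
If $P_k\ge\max_j\|x_j(0)\|$, the estimates produced by round $k$ satisfy
$$\|\xi_i-\bar x(0)\|\le\begin{cases}\sqrt n\,P_k^{-5}&\text{if the round does not fail},\\ 2\sqrt n\,P_k&\text{always}.\end{cases} \tag{13}$$

*Proof.* The estimate used by an agent during round $k$ belongs to a nonrandom set $\Xi_k$. We have $\Xi_0=\{0\}$, and $|\Xi_k|\le|\mathcal W_{k-1}|\le P_k^{8nN}$ for $k\ge1$.

Fix a link, a pass of round $k$ and a pair $(\xi,W)\in\Xi_k\times\mathcal W_k$. Consider the probability, over the noises in this pass, of a decoding error when the sender uses $(\xi,W)$. This probability is a function of the codebook. By Lemmas 1–3 and (11), its mean over codebooks is at most $P_k^{8nN-30nN}$.

Let $\Pi_k$ be the sum of these functions over all links, passes and pairs. Since $nN\ge2$,
$$E\Pi_k\le N^3P_k^{24nN-30nN}\le N^3P_k^{-12}.$$
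Thus $Z=\sum_kP_k^{11}\Pi_k$ has finite mean and is finite for almost every codebook.

Fix such a codebook. In the closed loop, the sender's pair is determined before the pass begins, and the noises in the pass are independent of the past. The probability that round $k$ fails is therefore at most $\Pi_k$, whatever the initial state. This proves (12).

If the round does not fail, every nonempty entry of every table is correct, and each entry advances one link per pass. By Assumption 3, all tables are complete after $N$ passes. Entry $j$ is within $\sqrt nP_k^{-5}$ of $x_j(0)$, which gives the first bound in (13). The second holds because $\xi_i$ and $\bar x(0)$ lie in $[-P_k,P_k]^n$. ∎

### B. Consensus of the original states

**Theorem 2.** Let Assumptions 1–3 hold. Let $\omega$ be a modulus, and let $r$ be a profile satisfying $(C_\gamma)$ for some $\gamma\le\gamma_0$. For almost every codebook, Algorithm 1 has the following properties for every initial state.

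i) $\max\{V(t),J(t)\}\le r(t)^2$ for all sufficiently large $t$.

ii) Almost surely, $\max_i\|x_i(t)-x^*(t)\|\le r(t)$ for all sufficiently large $t$.

iii) $E|u_i(t)-Kx_i(t)|^2=O(r(t)^2)$ for every $i$.

*Proof.* Fix a codebook as in Theorem 1. Below, $C$ denotes constants independent of $t$ and $k$. Put
$$z^*(t)=e_n^Tx^*(t),\qquad\varepsilon_i(t)=|y_i(t)-z^*(t)|/\tilde r(t).$$
The canonical form gives $e_n^T=e_1^TA_K^{n-1}$. Hence
$$|y_i(t)-z^*(t)|\le\|A_K^{t+n-1}\|\,\|\xi_i-\bar x(0)\| .$$

Let $t$ belong to round $k+1$. Then $\gamma I(t+n-1)\le2^{k+2}+\gamma n$, so $(C_\gamma)$ yields
$$\|A_K^{t+n-1}\|\le C\,\tilde r(t)P_k^4. \tag{14}$$
For large $k$, (13) gives $\varepsilon_i(t)\le CP_k^{-1}$ unless round $k$ fails, and $\varepsilon_i(t)\le CP_k^5$ in any case. By (12),
$$E\varepsilon_i(t)^2\le C(P_k^{-2}+ZP_k^{-1})\to0 .$$
By (12) and the Borel–Cantelli lemma, also $\varepsilon_i(t)\to0$ almost surely.

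For large $t$, the coordinates of $x_i(t)$ are $z_i(t-n+1),\dots,z_i(t)$, and those of $x^*(t)$ are the corresponding values of $z^*$. Moreover, $\tilde r(s)\le r(t)$ for $s\ge t-n+1$. Therefore (10) gives
$$\frac{\|x_i(t)-x^*(t)\|^2}{r(t)^2}\le\sum_{s=t-n+1}^{t}\Big(\frac1{3\sqrt n}+\varepsilon_i(s)\Big)^2 .$$
The right side tends to $1/9$, both in mean and almost surely. Since $V\le4J$, this proves i) and ii).

Part iii) follows from i) and the identity
$$u_i(t)-Kx_i(t)=e_n^T\big[x_i(t+1)-x^*(t+1)-A_K(x_i(t)-x^*(t))\big].\qquad∎$$

### C. Optimality of the consensus rates

The lower bounds use the noise model of [1].

**Assumption 4.** The noises are independent with law $N(0,\delta^2)$, and $g$ is $(L,\omega)$-regular.

Put
$$\Gamma=5d_{\min}L^2/\delta^2,\qquad U(t)=\min\{V(t),J(t)\}.$$
Number the agents so that $|N_1|=d_{\min}$. For a unit vector $\nu$, a *$\nu$-line* is a family of initial states in which $x_2(0)=x_2^0+\theta\nu$ with $\theta\in\mathbb R$, while the other agents' initial states are fixed.

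**Lemma 4.** Let Assumption 4 hold and let the controller be admissible. Fix $t$, $\eta>0$ and $b\ge0$. Suppose that each of $q$ points $\theta_1,\dots,\theta_q$ of a $\nu$-line satisfies
$$J(t)\le\eta^2,\qquad\sum_{s<t}\omega\big(\sqrt{U(s)}\big)^2\le b .$$
If $|\theta_l-\theta_{l'}|\,\|A_K^t\nu\|\ge4N\eta$ whenever $l\ne l'$, then $q\le4e^{\Gamma b}$.

*Proof.* See Appendix II.

**Theorem 3.** Let Assumptions 1, 3 and 4 hold, and let the controller be admissible. The following sets of initial states have Lebesgue measure zero.

i) The set on which $J(t)\le r(t)^2$ for all large $t$, where $r$ is any given profile violating $(C_\Gamma)$.

ii) The set on which $J(t)\to0$ and $\sum_t\omega(\sqrt{V(t)})^2<\infty$.

*Proof.* The functions $V(t)$ and $J(t)$ are Borel in $x(0)$, so all sets below are measurable.

i) We have $\|A_K^t\|\le\sqrt n\max_l\|A_K^te_l\|$. Since $(C_\Gamma)$ fails, some $\nu\in\{e_1,\dots,e_n\}$ satisfies
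$$\liminf_{t\to\infty}\frac{r(t)e^{\Gamma I(t)}}{\|A_K^t\nu\|}=0. \tag{15}$$
For an integer $b\ge1$, let $\mathcal S_b$ be the set of initial states such that, for all $t\ge b$,
$$J(t)\le r(t)^2,\qquad\sum_{s<t}\omega\big(\sqrt{U(s)}\big)^2\le I(t)+b .$$
The set in i) is $\bigcup_b\mathcal S_b$.

Fix a $\nu$-line and a time $t\ge b$ with $A_K^t\nu\ne0$. Put $R=4Nr(t)/\|A_K^t\nu\|$. By Lemma 4, a subset of $\mathcal S_b$ on this line with mutual distances at least $R$ has at most $4e^{\Gamma(I(t)+b)}$ points. Intervals of radius $R$ around a maximal such subset cover the intersection of $\mathcal S_b$ with the line.

This intersection therefore has length at most $8Re^{\Gamma(I(t)+b)}$. By (15), its length is zero. Fubini's theorem shows that $\mathcal S_b$ is null.

ii) Since $\|A_K^t\|\ge1$, some $\nu\in\{e_1,\dots,e_n\}$ satisfies $\|A_K^t\nu\|\ge n^{-1/2}$ for infinitely many $t$. Take $q$ distinct points of a $\nu$-line at which $J(t)\to0$ and the series is at most $b$. Choose $\eta>0$ so that their mutual distances are at least $4N\sqrt n\,\eta$. Lemma 4, applied at a suitably large $t$, gives $q\le4e^{\Gamma b}$.

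Letting $b$ run through the integers, we see that the set in ii) meets each $\nu$-line in a countable set. Fubini's theorem completes the proof. ∎

**Corollary 1.** Let Assumptions 1 and 3 hold. In each item, the upper bound is attained by Algorithm 1 under Assumption 2, for almost every codebook and every initial state. The lower bound holds under Assumption 4, for every admissible controller and almost every initial state.

i) Let $\rho=1$ and $\omega(s)=s^\alpha$ with $0<\alpha\le1$. Then
$$V(t),\ J(t)=O(t^{-1/\alpha})$$
is attainable. Conversely,
$$\limsup_{t\to\infty}t^{1/\alpha}J(t)\ge(2\alpha\Gamma)^{-1/\alpha}.$$
Moreover, $J(t)\to0$ is incompatible with $V(t)=O(t^{-p})$ for any $p>1/\alpha$.

ii) Let $\rho=1$ and $\omega(s)=(1+\max\{0,\ln(1/s)\})^{-\beta}$ with $0<\beta\le1$. Put $\kappa=1/(1+2\beta)$. For $b>0$, the eventual bound $J(t)\le\exp(-2bt^\kappa)$ is attainable if $\kappa b^{1/\kappa}<\gamma_0$. It is impossible if $\kappa b^{1/\kappa}>\Gamma$.

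iii) Let $\omega\equiv1$. For $b>0$, the eventual bound $J(t)\le e^{-2bt}$ is attainable if $b+\ln\rho<\gamma_0$. It is impossible if $b+\ln\rho>\Gamma$.

iv) Let $\rho>1$ and $\eta\in(0,1]$. The eventual bound $J(t)\le\eta^2$ is attainable if $\gamma_0\omega(\eta)^2>\ln\rho$. It is impossible if $\Gamma\omega(\eta)^2<\ln\rho$.

*Proof.* We apply Theorems 2 and 3, using $\rho^t\le\|A_K^t\|\le C(1+t)^{n-1}\rho^t$.

For i), take $r(t)=\min\{1,(b/t)^{1/(2\alpha)}\}$ and $r(0)=1$. Then $I(t)=b\ln t+O(1)$. Condition $(C_{\gamma_0})$ holds if $\gamma_0b\ge n-1+1/(2\alpha)$. Condition $(C_\Gamma)$ fails if $\Gamma b<1/(2\alpha)$, and we let $b$ increase to $1/(2\alpha\Gamma)$ along a sequence. The assertion about $p$ is Theorem 3 ii).

For ii), take $r(t)=\exp(-bt^\kappa)$, so that $I(t)\sim b^{-2\beta}t^\kappa/\kappa$. For iii), take $r(t)=e^{-bt}$, so that $I(t)=t$. For iv), take $r\equiv\eta$, so that $I(t)=\omega(\eta)^2t$. Substitution into $(C_{\gamma_0})$ and $(C_\Gamma)$ gives the stated conditions. ∎

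**Remark 2.** With $K=K_1$, part i) replaces the rate $O(1/t)$ of [1] by $O(t^{-p})$ for any prescribed $p\ge1$, and part iii) gives an exponential rate. Under Gaussian noise, no Lipschitz $g$ gives $J(t)=o(1/t)$ on a set of initial states of positive measure. Some roughness of $g$ is thus necessary for faster averaging.

**Remark 3.** Under Gaussian noise, parts i) and iv) show that, among gains with $\rho\ge1$, a uniformly continuous $g$ permits average consensus exactly when $\rho=1$. For such $g$, a nonzero local gain is needed exactly when $A$ has an eigenvalue outside the unit circle. By part iii), a discontinuous $g$ tolerates a small exponential instability.

**Remark 4.** The decoder (8) is an exhaustive search over at most $\exp(8nN\gamma I(t))$ tables. This number is polynomial in $t$ in part i) and exponential in part iii). The rates are asymptotic, and they rely on the exact actuation in (3).

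## V. Consensus of the MAS under Markovian switching communication networks

Let the topology at time $t$ be $G_{m(t)}\in\{G_1,\dots,G_H\}$. A bit is received only when its link is present. The sets $N_i$ and the number $d_{\min}$ now refer to the union of these digraphs.

**Assumption 5.** The process $m(t)$ is an irreducible homogeneous Markov chain, independent of the noises and the codebook. The union of $G_1,\dots,G_H$ is strongly connected.

The chain may be periodic, and its initial law is arbitrary. Let $p_*$ be the minimum, over modes $u,v$, of the probability that the chain started at $u$ visits $v$ in one of the next $H$ steps. Irreducibility gives $p_*>0$.

Let $\chi_{ij}(t)$ indicate that the link $(i,j)$ is present at time $t$. The only change in Algorithm 1 is that the sum in (8) runs over the instants with $\chi_{ij}(t)=1$.

**Lemma 5.** Let Assumption 5 hold. For every link of the union and every pass $\mathcal T$, conditionally on any mode just before the pass,
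$$E\exp\Big(-\lambda\sum_{t\in\mathcal T}\chi_{ij}(t)w(t)^2\Big)\le2\exp\Big(-\frac{p_*\lambda}{2H}\sum_{t\in\mathcal T}w(t)^2\Big).$$

*Proof.* See Appendix III.

**Theorem 4.** Theorems 1–3 and Corollary 1 remain true when Assumption 3 is replaced by Assumption 5 and $\gamma_0$ is replaced by $p_*\gamma_0/(2H)$.

*Proof.* In the proof of Theorem 1, also fix the mode just before the pass. Take each error probability over both the noises and the modes in the pass.

Given these modes, Lemma 3 applies to the instants at which the link is present. We average its bound by Lemma 5. By Lemma 2, (11) and $\gamma\le p_*\gamma_0/(2H)$, the mean error probability is at most $2P_k^{8nN-30nN}$. Summing also over the $H$ preceding modes gives
$$E\Pi_k\le2HN^3P_k^{-12}.$$
By the Markov property, $\Pi_k$ still bounds the probability that round $k$ fails in the closed loop. The remaining steps of Theorems 1 and 2 are unchanged.

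For the lower bounds, include the whole path of the chain in the random seed. A controller for the switching network is then an admissible controller on the fixed union graph that ignores some of its bits. Hence Theorem 3 applies, and Corollary 1 follows as before. ∎

## VI. Examples

**Example 1 (an elementary compression function).** When $n\ge2$ and the average trajectory comes to rest, as it does for the gain $K_1$ of [1], the recursive construction (6) can be avoided. Consider
$$g(x)=\tfrac13\operatorname{sgn}(v)\,\omega(|v|),\qquad v=(e_n-e_{n-1})^Tx. \tag{16}$$
For $\omega(s)=s^\alpha$, this is a signed power of the latest increment of the last coordinate. For $\omega\equiv1$, it is a comparator.

**Proposition 1.** Let Assumptions 1–3 hold, let $n\ge2$, and suppose that $A_K^t\to A_\infty$. Let $(C_\gamma)$ hold with $\gamma\le\gamma_0/4$. Then (16) is $(1,\omega)$-regular. With this $g$, a deterministic controller attains parts i) and ii) of Theorem 2, with $x^*(t)$ replaced by $A_\infty\bar x(0)$.

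*Proof.* Subadditivity and monotonicity give
$$|\operatorname{sgn}(v)\omega(|v|)-\operatorname{sgn}(v')\omega(|v'|)|\le2\omega(|v-v'|).$$
Since $|v-v'|\le\sqrt2\|x-x'\|$ and $2\sqrt2<3$, regularity follows from (2).

Modify Algorithm 1 as follows. Use the reference $y_i=e_n^TA_\infty\xi_i$. Set $z_i(t)=y_i$ for even $t$, and $z_i(t)=y_i+\sigma_{W_i}(t)\Delta(t)$ for odd $t$. In (8), use only the odd instants other than the first instant of the pass.

At these instants, $g(x_j(t))=\sigma_{W_j}(t)\,\omega(\Delta(t))/3$. By (2), $\omega(\Delta(t))\ge w(t)/(9\sqrt n)$, so Lemma 3 applies.

Let $S=\sum_{t\in\mathcal T}w(t)^2$ for the full pass. Lemma 2 and (11) give $S\ge4$. Since $w$ is nonincreasing and at most one, the retained instants contribute at least $(S-2)/2\ge S/4$. The condition $\gamma\le\gamma_0/4$ compensates for this loss, so Theorem 1 still holds.

The vector $A_\infty\bar x(0)$ is fixed by $A_K$, so its coordinates have a common value $z^*$. We have
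$$|y_i-z^*|\le\|A_\infty\|\,\|\xi_i-\bar x(0)\| .$$
In round $k+1$, (14) gives $1\le C\tilde r(t)P_k^4$. The proof of Theorem 2 i) and ii) now applies with this constant $z^*$. ∎

Thus, in the fixed-topology setting of [1] with $n\ge2$, a signed square root gives the rate $O(t^{-2})$, and a comparator gives an exponential rate.

**Example 2 (aircraft altitudes).** The sampled aircraft model in [1, Example 1] is controllable. Its matrix $A$ has the double eigenvalue $e^{-1}$ and a Jordan block of size two at $1$. We may therefore take $K=0$. With $\alpha=1/2$, the aircraft follow the free trajectory $A^t\bar x(0)$ with mean square error $O(t^{-2})$, even when that trajectory is a steady climb. By Theorem 2 iii), the mean square elevator inputs are also $O(t^{-2})$.

## VII. Conclusion

The rate $O(1/t)$ is not a limit of the one-bit observation model. When $A+BK$ has spectral radius one, static Hölder compression functions give average consensus at any polynomial rate, and bounded discontinuous ones give an exponential rate. Under Gaussian noise, condition $(C_\gamma)$ characterizes the attainable error profiles up to the value of $\gamma$. The exact critical value of $\gamma$, its dependence on the graph, and the effect of process noise remain open.

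## Appendix I. Proofs about the compression function and the estimates

### A. Proof of Lemma 1

A refinement step preserves the end values of each cell and keeps the function between them. By induction, this holds on a cell of order $l$ for every $\varphi_{l'}$ with $l'\ge l$, and hence for $\varphi$. Thus $\varphi$ is a Borel function with values in $[0,1]$. On each cell of order $l$, both its oscillation and the absolute difference of its end values equal $h_l$.

Suppose that $3^{-l-1}<|z-z'|\le3^{-l}$ with $l\ge0$. Then $z$ and $z'$ lie in the union of two adjacent cells of order $l$. By (5) and (2),
$$|\varphi(z)-\varphi(z')|\le2h_l\le2\omega(3^{-l})\le6\omega(|z-z'|).$$
If $|z-z'|>1$, the same bound follows from $0\le\varphi\le1$. This proves regularity.

Finally, $\tilde r(t)<9\sqrt n\,\Delta(t)$, so (2) gives $\omega(\Delta(t))\ge w(t)/(9\sqrt n)$. If $\Delta(t)=3^{-l}$, then (5) gives $h_l/6\ge w(t)/(162\sqrt n)$. ∎

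### B. Proof of Lemma 2

A pass has the form $\{t:b\le I(t)<b'\}$, where $b'-b=2^k/(N\gamma)$. The increments of $I$ lie in $(0,1]$, so
$$\sum_{t\in\mathcal T}\omega(r(t))^2\ge b'-b-1 .$$
Shifting the summation interval by $n-1$ loses at most $n-1$. Hence $\sum_{t\in\mathcal T}w(t)^2\ge2^k/(N\gamma)-n$. By (11), this is at least $2^k/(2N\gamma)$. ∎

### C. Proof of Lemma 3

The claim is trivial if $\mathcal T$ is empty. Otherwise, fix $W'\ne W$ and put
$$X_t=(\sigma_{W'}(t)-\sigma_W(t))\,s_{ij}(t),\qquad S=\sum_{t\in\mathcal T}w(t)^2,\qquad\mu=\frac f{324\sqrt n}.$$
The variables $X_t$ are independent and lie in $[-2,2]$. The sign $\sigma_{W'}(t)$ has mean zero and is independent of $s_{ij}(t)$. By Assumption 2,
$$EX_t=\tfrac12\big[F_{ij}(c_{ij}-g_t(-1))-F_{ij}(c_{ij}-g_t(1))\big]\ge\mu w(t).$$
Rule (8) can return $W'$ only if $\sum_tw(t)X_t\le0$. By Hoeffding's inequality, this has probability at most
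$$\exp\Big(-\frac{2(\mu S)^2}{16S}\Big)=e^{-\lambda S}.$$
Summing over $W'$ and using (7) proves the lemma. ∎

## Appendix II. Proof of Lemma 4

Let $Y$ consist of the seed and the bits received by agent 1 before time $t$, and let $\mathbb P_\theta$ be its law. For $s\le t$, the state $x_1(s)$ is a function of the seed and the bits received before $s$. This function does not depend on $\theta$.

Write $F$ for the distribution function of $N(0,\delta^2)$. Define a reference law $Q$ for $Y$ as follows. The seed has its true law. Given the seed and the earlier bits, the bits $s_{1j}(s)$, $j\in N_1$, are independent with means $F(c_{1j}-g(x_1(s)))$. The law $Q$ does not depend on $\theta$.

In the true system, given the past of the whole network, these bits are independent with means $F(c_{1j}-g(x_j(s)))$. Two Gaussian laws with variance $\delta^2$ and means $u,v$ have relative entropy $(u-v)^2/(2\delta^2)$, and thresholding does not increase it. We apply the chain rule and use convexity to average over the part of the past that agent 1 does not see. This gives
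$$D(\mathbb P_\theta\|Q)\le\frac1{2\delta^2}\sum_{s<t}\sum_{j\in N_1}E_\theta\big[g(x_j(s))-g(x_1(s))\big]^2 .$$

Let $X=\|x_j(s)-x_1(s)\|$. By Minkowski's inequality, $EX^2\le4U(s)$. If $U(s)>0$, then (2) gives
$$E\,\omega(X)^2\le\omega\big(\sqrt{U(s)}\big)^2\,E\Big[1+\frac{X^2}{U(s)}\Big]\le5\,\omega\big(\sqrt{U(s)}\big)^2 .$$
If $U(s)=0$, then $X=0$ almost surely and the resulting bound is trivial. Hence $D(\mathbb P_{\theta_l}\|Q)\le\Gamma b/2$ for every $l$.

The targets $x^*_{\theta_l}(t)$ are at mutual distance at least $4\eta$. Therefore the events
$$\mathcal A_l=\{\|x_1(t)-x^*_{\theta_l}(t)\|<2\eta\}$$
are disjoint, and one of them has $Q(\mathcal A_l)\le1/q$. Chebyshev's inequality gives $\mathbb P_{\theta_l}(\mathcal A_l)\ge3/4$. By (1),
$$\Gamma b/2\ge\tfrac12\ln q-\ln2,$$
which is the claim. ∎

## Appendix III. Proof of Lemma 5

Cut the pass into consecutive frames of $H$ instants, with a possibly incomplete last frame. Let $w_l$ be the weight at the last instant of the $l$th complete frame.

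Given the earlier modes, the link appears in that frame with probability at least $p_*$. Since $w$ is nonincreasing, the frame then contributes at least $w_l^2$ to $\sum_t\chi_{ij}(t)w(t)^2$. The inequality $1-e^{-x}\ge x/2$ holds on $[0,1]$. Successive conditioning therefore bounds the expectation by
$$\prod_l\big[1-p_*(1-e^{-\lambda w_l^2})\big]\le\exp\Big(-\frac{p_*\lambda}2\sum_lw_l^2\Big).$$

The first frame contributes at most $H$ to $\sum_{t\in\mathcal T}w(t)^2$. The frame following the $l$th complete frame contributes at most $Hw_l^2$. Thus
$$\sum_lw_l^2\ge\frac1H\sum_{t\in\mathcal T}w(t)^2-1 .$$
The lemma follows because $e^{p_*\lambda/2}\le2$. ∎
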